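# Tight Limits on Table Reuse in Pure Dynamic Programming for Tree Simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Exclusive Multiple Choice Tree Knapsack Problem (EMCTKP) asks for the best simplification of a tree with $n$ nodes and impostors under a resource limit $R$. Correa, Marsic and Sun solve it in $O(nR)$ time, and they reuse old tables when the benefits change coherently. We determine how much reuse can save in the worst case for *pure* algorithms, which combine benefits only by max and + and do not branch on them. For $n$ between order $\log^2R$ and order $R/\log R$, we construct a tree of depth two in which only $O(\log R)$ sibling nodes ever change, one at a time. On this tree every online pure algorithm needs $\Omega(nR)$ amortized operations per change, even with unlimited preprocessing and memory. Starting from scratch is therefore optimal up to a constant factor. For $n\ge R^{\varepsilon}$, we show that the worst-case cost to a pure algorithm of changing $k$ designated benefits at once is $\min\{2^k,nR,kR^2\}$, within a factor $O(\log^3R)$. Finally, suppose that each changing benefit has two possible values, which the algorithm may read. Then the cost on our tree falls from $\Theta(nR)$ to $\Theta(R)$ to zero as the memory passes about $2^{k/2}$ and $2^k$. No complexity hypothesis is used.

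## 1. Introduction

In the tree knapsack problem (TKP) the items are the nodes of a rooted tree, and a node may be packed only together with its parent. Correa, Marsic and Sun [5] adapted TKP to graphics scenes by allowing a subtree to be replaced with a stand-in, called an impostor. The resulting problem is EMCTKP. Building on the dynamic programming (DP) methods of Johnson and Niemi [14] and Cho and Shaw [3], they gave an exact algorithm, DPR, with running time $O(nR)$.

When the viewer moves, a few benefits change and the problem must be solved again. The algorithm DPRTT of [5] keeps the table rows that precede the first change in depth-first order. The accompanying heuristic, Lazy Iterative Arrangement (LIA), moves recently changed branches to the end of that order. Both rely on changes being close together (spatial coherence) and recurring at the same nodes (temporal coherence). The measured speed-ups lie between about 1.4 and 3.8. It is natural to ask whether a better method of reuse could turn coherence into an asymptotic gain.

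We answer this question for pure algorithms, a class that contains DPR, DPRTT and LIA. A pure algorithm may store any values that it has computed, and it need not follow the tree or any depth-first order. We make three contributions.

1. If $k\ge16\log R$ and $500k\log R\le n\le R/k$, random single changes among $k$ siblings can force $\Omega(nR)$ amortized operations per change (Theorem 1). The bound also holds for algorithms that branch on the changing values, as long as the preprocessing and the number of changes are at most $2^{k/4}$.
2. For $n\ge R^\varepsilon$, the worst-case cost of changing $k$ designated benefits is $\min\{2^k,nR,kR^2\}$ within a factor $O(\log^3R)$, and within a constant factor in two ranges of the parameters (Theorem 2). The three terms come from tabulation, recomputation and convolution, so no hybrid of these methods does much better than the best of them.
3. For two-valued benefits, the trade-off between memory and operations on our instance is a staircase with two steps (Theorem 3).

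Eberle et al. [7] and Henzinger et al. [9] obtained fast updates for knapsack by settling for approximate answers. For exact knapsack, Cygan et al. [6] derived a quadratic lower bound from the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams [1] have since refuted. That bound also concerns a single instance, and does not address what can be reused after preprocessing. Hu, Nogler and Saha [12] gave conditional proofs that recomputation is optimal for weighted tree edit distance and related problems. Reif and Tate [19] and Frandsen, Hansen and Miltersen [8] proved unconditional bounds for dynamic algebraic problems. Our model is a $(\max,+)$ analogue of their setting. Their bounds allow more operations but are at most linear in the number of variables. We know of no earlier bound of order $nR$ for knapsack updates after free preprocessing.

Our method descends from that of Jerrum and Snir [13], who bound the share of the solutions that one gate can serve. Following a solution down the larger operand of each sum is also a known device; see Jukna [15] and Kluk and Nederlof [16], and see Korhonen [17] for related bounds. Those works count all gates of a static circuit. We need an instance in which many gates are tied to many of the changing benefits, so that they soon become useless.

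Section 2 defines the model. Section 3 constructs and analyzes the hard instance. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes. Logarithms are to base 2 unless written $\ln$.

## 2. Background and Definition of the Model

DEFINITION 1. An instance of EMCTKP is a rooted tree with a set of impostors at each node, together with an integer $R$. Nodes and impostors are called *elements*. Element $e$ has an integer cost $r_e\ge0$ and a real benefit $b_e\ge0$. A *solution* is a set of elements such that:

- its total cost is at most $R$;
- it contains at most one among a node and that node's impostors;
- if it contains a non-root node or one of that node's impostors, it contains the node's parent.

We identify solutions with their 0–1 vectors, and write $\mathrm{OPT}(b)$ for the largest benefit of a solution.

A known set of $k$ elements is *volatile*, and the others are *static*. A *single update* changes the benefit of one volatile element, and a *batch* changes all of them. Costs never change.

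DEFINITION 2. A *circuit* is a sequence of *gates*. A gate is either an input (a variable or a real constant) or an *operation*, which takes the maximum or the sum of two earlier gates.

DEFINITION 3. A *pure algorithm* maintains a growing circuit. It begins with a variable for each benefit and builds any finite circuit for free. Each update names the changed elements and supplies a fresh variable for each. Without knowing later updates, the algorithm then appends gates and names a gate that equals the current optimum for all nonnegative values of the variables. Its cost is the number of operations appended.

Old gates remain available forever, and deciding what to append is free. The benefit tables of DPR are filled by max and +. DPRTT and LIA choose the rows to refill from the positions of past and present changes. All three are therefore pure.

We also consider algorithms that branch on the changing values.

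DEFINITION 4. Suppose that each volatile benefit has two given values, and let the *state* $\sigma\in\{0,1\}^k$ record the current ones. An *informed algorithm* is defined as above, except that only the static benefits are variables, and that after its preprocessing it always sees the state.

We first pass from numbers to sets. Fix positive values $b^0$ for the variables, and give each gate $g$ a set $M(g)$ of nonnegative integer vectors:

- a variable has its unit vector, and a constant has the zero vector;
- a sum of $g'$ and $g''$ has $M(g')+M(g'')=\{u'+u'':u'\in M(g'),\,u''\in M(g'')\}$;
- a maximum has the union of $M(g')$ over the operands $g'$ that attain it at $b^0$.

A *wire* $(g,g')$ leads from $g$ to an operand used in this definition, so at most two wires leave a gate. The gates reachable from $g$ by wires form a *set circuit*, made of unions and sums, that *produces* $M(g)$. Every vector in it is coordinatewise at most some vector of $M(g)$.

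PROPOSITION 1. *If $g$ equals OPT in a neighborhood of $b^0$, then $M(g)$ is the set of solutions that are optimal at $b^0$, restricted to the elements whose benefits are variables. Outdated variables do not occur in $M(g)$.*

*Proof.* By induction on the gates, $g(b^0+y)=g(b^0)+\max_{u\in M(g)}\langle u,y\rangle$ for all small $y$. The same formula holds for OPT, with the set $F$ of restricted optimal solutions in place of $M(g)$. Hence $M(g)$ and $F$ have the same convex hull. Since $F$ consists of 0–1 vectors, the integer points of that hull are exactly the members of $F$, and all of them are vertices. Thus $M(g)=F$. ∎

## 3. The Hard Instance

### 3.1. CONSTRUCTION

The instance has parameters $k$, $m$ and $R$. Put $q=\lfloor R/(11k)\rfloor$ and assume

$$16\ln(4q)\le m\le q. \tag{1}$$

Let $\lambda=2\sqrt{\ln(4q)/m}\le1/2$, and let $d$ be the least integer with $\lambda^d\le1/(2q)$. Then $1\le d\le\log R$. We assume $k\ge d$.

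The costs come from a set of residues with small Fourier coefficients, found by the standard random choice (compare [2]).

PROPOSITION 2. *There is a set $\Gamma\subseteq\{1,\dots,q\}$ of size $m$ with the following properties. Let $Z_j$ be the sum modulo $q$ of $j\ge1$ independent uniform members of $\Gamma$, and let $p_j=\max_z\Pr[Z_j=z]$. Then*

$$p_j\le\min\Big\{\frac1m,\ \frac1q+\frac{2^{2-j}}m\Big\},\qquad\text{and}\qquad \frac1{2q}\le\Pr[Z_j=z]\le\frac3{2q}\ \text{ for all } z\text{ if } j\ge d.$$

*Proof.* Choose $\Gamma$ uniformly, and let $\varphi(\xi)=\frac1m\sum_{\gamma\in\Gamma}e^{2\pi i\xi\gamma/q}$. Hoeffding's inequality holds for sampling without replacement [10]. For $\xi\not\equiv0$ it shows that the real and imaginary parts of $\varphi(\xi)$ each exceed $\lambda/\sqrt2$ in absolute value with probability at most $2e^{-m\lambda^2/4}=1/(2q)$. So some $\Gamma$ has $|\varphi(\xi)|\le\lambda$ for all $q-1$ nonzero $\xi$.

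Fourier inversion gives $|\Pr[Z_j=z]-1/q|\le\frac1q\sum_{\xi\ne0}|\varphi(\xi)|^j$. This is at most $\lambda^j$. For $j\ge2$ it is also at most $\lambda^{j-2}/m$, because $\frac1q\sum_\xi|\varphi(\xi)|^2=1/m$. Finally, conditioning on all summands but one gives $p_j\le1/m$. ∎

The root has cost $R-(4k+1)q>R/2$ and children $v_0,v_1,\dots,v_k$. The elements at or below $v_i$ form *group $i$*.

- The leaf $v_0$ and its $4k-1$ impostors have costs $q,2q,\dots,4kq$.
- For $i\ge1$, the node $v_i$ is volatile and has cost $2q$. It has $2m$ impostors, with costs $\beta q+\gamma$ for $\beta\in\{0,1\}$ and $\gamma\in\Gamma$. It also has one child, a leaf. This leaf and its $2m-1$ impostors have the same $2m$ costs.

In the base vector $b^0$, the root and $v_1,\dots,v_k$ have benefit equal to cost. Every other element has benefit equal to cost plus one.

An *option* of group 0 is one of its elements. An option of group $i\ge1$ is either an impostor of $v_i$, or $v_i$ together with one element at its child. We put $\sigma_i=0$ in the first case and $\sigma_i=1$ in the second. The option is described by a triple $(\sigma_i,\beta_i,\gamma_i)$ and costs $(2\sigma_i+\beta_i)q+\gamma_i$. Each option has an element of its own, so *the options of a group are linearly independent vectors*.

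Let $F$ be the set of solutions of cost exactly $R$ that take an option in every group. Triples for groups $1,\dots,k$ extend to a member of $F$ precisely when $\sum_i\gamma_i\equiv0\pmod q$, and the option of group 0 is then unique. Let $F_\sigma$ be the part of $F$ with a given $\sigma$. It is nonempty by Proposition 2.

At $b^0$, the benefit of a solution is its cost plus the number of groups in which it takes an option. The optimal solutions are therefore exactly the members of $F$. For informed algorithms, we give $v_i$ the benefit $2q+1$ if $\sigma_i=1$ and $2q-1$ if $\sigma_i=0$. The optimal solutions in state $\sigma$ are then exactly the members of $F_\sigma$.

The instance has $4km+5k+1\le10km$ elements. We write $I(n,k,R)$ for the instance with $m=\lfloor n/(22k)\rfloor$. It has at most $n/2$ elements, and

$$k^2mq=\Theta(nR),\qquad kq=\Theta(R). \tag{2}$$

### 3.2. TRACING A SOLUTION

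Consider a set circuit whose variables are elements of the instance. Let $\hat A(g)\subseteq\{0,\dots,k\}$ be the set of groups on which the vectors of $M(g)$ do not all agree, and let $A(g)=\hat A(g)\setminus\{0\}$.

DEFINITION 5. A *context* of $g$ is a vector $c$ with $c+M(g)\subseteq F$. A solution *passes through* $g$ if it lies in $c+M(g)$ for some context $c$.

PROPOSITION 3. *For every gate $g$:*

*(a) all contexts of $g$ agree on each group in $\hat A(g)$;*

*(b) all solutions passing through $g$ have the same total cost on the groups in $\hat A(g)$;*

*(c) if $i\in A(g)$ and $v_i$ does not occur in $M(g)$, then all solutions passing through $g$ have the same $\sigma_i$.*

*Proof.* We may assume that $g$ has a context $c$. Let $u,u'\in M(g)$ differ on group $i$. On that group, $c+u$ and $c+u'$ are distinct options whose difference does not depend on $c$. By linear independence the difference determines both options, and hence it determines $c$ on the group. This proves (a), and (c) follows.

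All vectors of $M(g)$ have the same total cost, because every member of $F$ costs $R$. They also agree on the root and on the groups outside $\hat A(g)$. So they have the same cost on $\hat A(g)$. Together with (a), this gives (b). ∎

Suppose that for a state $\sigma$ we are given a gate $o_\sigma$ and a context $c_\sigma$ of it with $F_\sigma\subseteq c_\sigma+M(o_\sigma)$. Proposition 1 supplies these. For a pure algorithm, $o_\sigma$ is the named gate and $c_\sigma=0$. For an informed one, $o_\sigma$ is a gate named in state $\sigma$, and $c_\sigma$ consists of the nodes $v_i$ with $\sigma_i=1$.

We give each $x\in F_\sigma$ a path of wires from $o_\sigma$ to an input, called its *trace*. At the current gate $g$ we keep a decomposition $x=c+u$, where $c$ is a context of $g$ and $u\in M(g)$. At a union we move to an operand whose set contains $u$. At a sum we split $u$ between the operands, move to the operand with the larger $|A|$, and add the other part of $u$ to $c$. All ties are broken by a fixed rule.

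The sets $A(g)$ are nested along a trace. The first is $\{1,\dots,k\}$, since any $\beta_i$ can be flipped within $F_\sigma$, and the last is empty. The *drop* of a wire $(g,g')$ is $|A(g)|-|A(g')|$. A wire is *steep* if it leaves a union and has drop at least $2d$. At a sum we have $A(g)=A(g')\cup A(g'')$. Hence every wire $(g,g')$ of a trace that is not steep satisfies

$$|A(g')|\ge|A(g)|/2\quad\text{whenever } |A(g)|\ge4d. \tag{3}$$

### 3.3. ANALYSIS

We draw a random solution $X\in F$ from three independent sources.

- The state $\sigma$ has a distribution that we choose in each application.
- The vector $\gamma$ is uniform in $\Gamma^k$, conditioned on $\sum_i\gamma_i\equiv0\pmod q$.
- A number $\theta$ is uniform in $[0,1]$, and given $\theta$ the $\beta_i$ are independent bits with mean $\theta$.

The sum of any $\ell$ of the bits $\beta_i$ is uniform on $\{0,\dots,\ell\}$, because $\int_0^1\binom\ell h\theta^h(1-\theta)^{\ell-h}d\theta=1/(\ell+1)$. This spreads the cost of any constant fraction of the groups over $\Omega(R)$ values, and it is the reason that Theorem 1 loses no logarithmic factor.

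PROPOSITION 4. *Let $\ell=\min\{|A(g)|,\,k-|A(g)|\}$. Conditioned on any state:*

*(a) if $\ell\ge d$, then $X$ passes through $g$ with probability at most $5/(q\ell)$;*

*(b) if $\ell\ge d$, and $(g,g')$ has drop $j\ge1$ and $|A(g')|\ge d$, then the trace of $X$ uses $(g,g')$ with probability at most $5p_j/(q\ell)$;*

*(c) the trace of $X$ uses a given steep wire with probability at most $q^{-3}$.*

*Proof.* Put $A=A(g)$ and $D=\{1,\dots,k\}\setminus A$, and suppose that $X$ passes through $g$. By Proposition 3(b), its cost on $A$ is prescribed if $0\notin\hat A(g)$, and its cost on $D$ is prescribed otherwise. Given $\sigma$ and $\gamma$, this prescribes the sum of the $\beta_i$ over $A$ or over $D$. That event has probability at most $1/\ell$.

In either case the sums of the $\gamma_i$ over $A$ and over $D$ are both prescribed modulo $q$. The event on which $\gamma$ is conditioned has probability at least $1/(2q)$. So the two sums take their prescribed values with probability at most $2q\cdot(3/(2q))^2\le5/q$. This proves (a).

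In (b), $X$ also passes through $g'$. The sums of the $\gamma_i$ are then prescribed modulo $q$ on each of the disjoint sets $A(g')$, $A\setminus A(g')$ and $D$. This has probability at most $2q\cdot(3/(2q))^2p_j$, and the factor $1/\ell$ applies as before.

In (c) we have $X=c+u$, with $c$ a context of $g$ and $u\in M(g')$. On a group $i\in A(g)\setminus A(g')$, the vector $c$ is prescribed by Proposition 3(a), and $u$ is prescribed by the definition of $A(g')$. So at least $2d$ of the $\gamma_i$ are prescribed. Since $1/m\le\lambda^2$, the probability is at most $2q\,m^{-2d}\le2q\,\lambda^{4d}\le q^{-3}$. ∎

PROPOSITION 5. *Let $0<\delta\le1/4$, $\delta k\ge4d$ and $km\le q$. Let $G$ be a set of gates. Suppose that, with probability at least $1/2$, every gate $g$ on the trace of $X$ with $|A(g)|>(1/2-\delta)k$ belongs to $G$. Then $|G|\ge\delta^2k^2mq/240$.*

*Proof.* Since $q^3\ge k^2mq$, we may assume $|G|<q^3/8$. By Proposition 4(c), the trace uses a steep wire leaving a gate of $G$ with probability less than $1/4$. So with probability at least $1/4$ the event in the hypothesis holds and no such wire is used. Consider a trace for which this happens.

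Every gate on it with $|A|>(1/2-\delta)k$ has $|A|>k/4\ge4d$, so (3) applies to the wire leaving it. The first gate with $|A|\le(1-\delta)k$ therefore has $|A|>(1-\delta)k/2$. From that gate to the first gate with $|A|\le(1/2-\delta)k$, the drops add up to more than $\delta k/2$. Every wire $(g,g')$ in this stretch satisfies

$$g\in G,\qquad \min\{|A(g)|,\,k-|A(g)|\}\ge\delta k,\qquad |A(g')|\ge d. \tag{4}$$

Hence the expected total drop of the trace on wires satisfying (4) is at least $\delta k/8$.

On the other hand, for $1\le j\le k$ Proposition 2 gives $jp_j\le k/q+j2^{2-j}/m\le3/m$. By Proposition 4(b), one wire satisfying (4) contributes at most $15/(\delta kmq)$ to this expectation. There are at most $2|G|$ such wires, so $\delta k/8\le30|G|/(\delta kmq)$. ∎

## 4. Single Updates

THEOREM 1. *Let $k\ge16\log R$ and $500k\log R\le n\le R/k$, where $R\ge2$. In $I(n,k,R)$, let each update choose one of the siblings $v_1,\dots,v_k$ uniformly and independently.*

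*(a) Every pure algorithm has expected amortized cost $\Omega(nR)$ per update in the long run, whatever the size of its preprocessing.*

*(b) Let the initial state be uniform, and let each update reset the chosen bit by a fair coin. For every $\tau\le2^{k/4}$, every informed algorithm with at most $2^{k/4}$ preprocessing operations has expected cost $\Omega(\tau nR)$ on the first $\tau$ updates.*

*The implied constants are absolute.*

With $k$ a large multiple of $\log R$, the limit $2^{k/4}$ exceeds any given polynomial in $R$.

The assumptions give $m\ge n/(44k)\ge16\ln R\ge16\ln(4q)$ and $km\le n/22\le q$, as well as $k/4\ge4d$. So (1) holds, and Proposition 5 is available with $\delta=1/4$.

Call a gate *rich* if variables of at least $k/8$ different volatile nodes occur in $M(g)$. Inputs are not rich.

PROPOSITION 6. *Under the assumptions of Theorem 1, every set circuit producing $F$ has $\Omega(nR)$ rich gates.*

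*Proof.* Let $G$ be the set of rich gates, and let $\sigma$ be uniform. We may assume $|G|<R^2/4$. A gate that is not rich and has $|A|>k/4$ prescribes more than $k/8$ bits of $\sigma$, by Proposition 3(c). So $X$ passes through it with probability at most $2^{-k/8}\le R^{-2}$.

The output is rich. If a trace contains a gate of the kind just described, then the first such gate is an operand of a rich gate. This happens with probability at most $2|G|/R^2<1/2$. Proposition 5 and (2) complete the proof. ∎

*Proof of Theorem 1.* (a) Give every variable of $v_i$ the base value $2q$. By Proposition 1, the gate named after update $t$ has a set circuit that involves only current variables and produces $F$. That set circuit has $\Omega(nR)$ rich gates.

Consider a rich gate $g$ built at time $t_0$, where $t_0=0$ stands for preprocessing. Once a volatile node that occurs in $M(g)$ is updated again, $g$ belongs to no later set circuit. Each update after $t_0$ has this effect with probability at least $1/8$, independently of the past. So $g$ belongs to at most 8 of the set circuits in expectation.

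Let $P$ be the size of the preprocessing, and let $E_\tau$ be the expected cost of $\tau$ updates. Counting the pairs of a time and a rich gate used at that time gives $8(P+E_\tau)=\Omega(\tau nR)$. Now divide by $\tau$ and let $\tau$ grow.

(b) Let $\sigma^t$ be the state after update $t$. Let $G_t$ be the set of gates with $|A|>k/4$ on the traces of the members of $F_{\sigma^t}$, starting from the gate named at time $t$. Proposition 5, with the state fixed, gives $|G_t|\ge N$, where $N=k^2mq/3840=\Theta(nR)$.

No volatile node occurs in any $M(g)$. By Proposition 3(c), a gate $g$ can belong to $G_t$ only if $\sigma^t$ matches one fixed pattern on $A(g)$. Each $\sigma^t$ is uniform, so the preprocessing gates contribute at most $\tau$ to the expectation of $\sum_{t\le\tau}|G_t|$.

Now let $g$ be built at time $t_0\ge1$, with $a=|A(g)|>k/4$, and condition on the history up to $t_0$. If exactly $j$ different bits of $A(g)$ have been reset since $t_0$, the pattern is matched with probability at most $2^{-j}$. For $j<a$, this phase lasts $k/(a-j)$ steps in expectation. Since $(j+1)(a-j)\ge a$, the expected number of sets $G_t$ that contain $g$ is at most

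$$\sum_{j<a}\frac{2^{-j}k}{a-j}+\tau2^{-a}\le\frac ka\sum_{j\ge0}(j+1)2^{-j}+1\le17.$$

Hence $\tau N\le\tau+17E_\tau$. The assumptions force $N\ge2$, so $E_\tau=\Omega(\tau nR)$. ∎

## 5. Batches of Updates

Let $U(n,k,R)$ be the least number such that every instance with at most $n$ elements, at most $k$ volatile elements and limit $R$ has a pure algorithm of that cost per batch. Write $L=\log R$.

THEOREM 2. *Fix $0<\varepsilon\le1$. Let $R$ be sufficiently large, $n\ge R^\varepsilon$ and $1\le k\le n$, and put $\mu=\min\{2^k,nR,kR^2\}$. Then*

$$\Omega(\mu/L^3)\le U(n,k,R)\le O(\mu).$$

*Moreover, $U=\Theta(2^k)$ if $2^k\le R\min\{n,R\}/L^2$, and $U=\Theta(nR)$ if $k\ge600L(1+nL/R)$. The implied constants depend only on $\varepsilon$.*

### 5.1. UPPER BOUNDS

These use standard techniques. DPR gives $O(nR)$.

For the bound $O(2^k)$, consider each set $H$ of volatile elements that is the volatile part of some solution. Precompute the best static benefit $w_H$ of such a solution. Then $\mathrm{OPT}=\max_H(w_H+\sum_{e\in H}b_e)$, and all the subset sums take at most $2^k$ additions.

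For the bound $O(kR^2)$, call a nondecreasing map from $\{0,\dots,R\}$ to $\mathbb R\cup\{-\infty\}$ a *table*. Tables form a commutative semiring under the pointwise maximum $\vee$ and the convolution $(f\otimes f')[r]=\max_{j\le r}(f[j]+f'[r-j])$. Let $t_e[r]$ be $b_e$ for $r\ge r_e$, and $-\infty$ otherwise. With $\mathbf 0$ the table of zeros, the optimal values for the subtree of $v$ form the table

$$f_v=\mathbf 0\ \vee\bigvee_{e\text{ impostor of }v}t_e\ \vee\ \Big(t_v\otimes\bigotimes_{w\text{ child of }v}f_w\Big).$$

The positions of the infinite entries depend only on the costs, so a circuit can skip them.

Expanding this recursion gives a binary formula in which each $t_e$ occurs once. The paths from its $k$ volatile leaves to the top have $k-1$ branching points and at most $2k-1$ segments. By distributivity, each segment acts as a map $f\mapsto h\vee(h'\otimes f)$ with static tables $h,h'$, which we precompute. A batch then takes $O(k)$ table operations, each of cost $O(R^2)$.

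OBSERVATION 1. If all volatile elements lie in a subtree with $s$ elements, then $s$ replaces $n$ in the upper bound. Indeed, DPR computes the table of that subtree with $O(sR)$ operations. The rest of the formula acts as a single map of the above form, and only entry $R$ of the result is needed.

### 5.2. LOWER BOUNDS

Call a gate *hot* if a volatile variable occurs in $M(g)$, and *cold* otherwise. After a batch, the set circuit of the named gate involves only current variables. All its hot operations were therefore appended after that batch, and it suffices to count them.

PROPOSITION 7. *Assume (1) and $k\ge9d$. Every set circuit producing $F$ has at least $K/10$ hot operations, where $K=\min\{2^{k-d},mq\}$.*

*Proof.* Let $\sigma$ be uniform. Follow a trace up to and including the first wire that is steep, or enters a cold gate, or has positive drop and leaves a gate with $|A|\le k-d$. Unless we have stopped at a steep wire or earlier, (3) shows that the first gate with $|A|\le k-d$ has $|A|>(k-d)/2\ge4d$. So a stopping wire exists. It leaves a hot gate, because the output is hot. It is of one of four kinds, and we bound the probability that the trace of $X$ uses a given wire of each kind.

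1. The wire is steep. The probability is at most $q^{-3}$.
2. It enters a cold gate with $|A|>k-d$. By Proposition 3(c), the probability is at most $2^{-(k-d)}$.
3. It enters a cold gate with $(k-d)/2<|A|\le k-d$. By Propositions 3(c) and 4(a), the probability is at most $2^{-(k-d)/2}\cdot5/q$.
4. It is not steep, has positive drop, and leaves a gate with $4d<|A|\le k-d$. By (3) and Proposition 4(b), the probability is at most $5/(mq)$.

Since $K\le2^{k-d}$ and $K\le mq\le q^2$, each bound is at most $5/K$. Hence at least $K/5$ wires leave hot operations. ∎

To use more volatile elements, we place $t$ copies of the instance under a new root of cost 0, and fix the benefit of that root to a constant. The root of each copy costs more than $R/2$, so a solution meets at most one copy. By Proposition 1, the set circuit of a correct gate produces $F^1\cup\dots\cup F^t$, where $F^j$ is the copy of $F$ on the variables of copy $j$.

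PROPOSITION 8. *If producing $F$ takes at least $h$ hot operations, then producing $F^1\cup\dots\cup F^t$ takes at least $th/2$.*

*Proof.* Call a gate *null* if its set is $\{0\}$. Say that a gate that is not null has *type $j$* if it involves only copy $j$, and is *mixed* if it involves two or more copies.

For each gate $g$ there is a vector $c\ge0$ with $c+M(g)\subseteq\bigcup_jF^j$. If $g$ is mixed, then $c=0$, since no solution meets two copies. Also, a mixed sum has a null operand. Otherwise each nonzero vector of one operand would lie in the same copy as each nonzero vector of the other, and only one copy would be involved.

We can therefore follow any $x\in F^j$ down through mixed gates until we reach a gate $g$ of type $j$ with $x\in M(g)\subseteq F^j$. So $F^j$ is a union of the sets of certain operations of type $j$. Form this union, joining the cold gates first. If there are $h_j$ hot operations of type $j$, we obtain a set circuit for $F^j$ with at most $2h_j$ hot operations. Thus $h_j\ge h/2$ for each $j$. ∎

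*Proof of Theorem 2.* Put $k_1=\min\{k,\lceil2L\rceil\}$ and $n_1=\min\{n,R\}$, and use the parameters of $I(n_1,k_1,R)$. For large $R$, condition (1) holds and $\lambda\le R^{-\varepsilon/3}$. So $d$ is bounded in terms of $\varepsilon$. We claim that

$$U(n,k,R)\ge U(n_1,k_1,R)=\Omega\big(\min\{2^k,\ n_1R/L^2\}\big). \tag{5}$$

If $k_1<9d$, then $k$ is bounded, and (5) holds because a root with one volatile child already needs an operation. Otherwise (5) follows from Proposition 7, since $mq=\Omega(n_1R/L^2)$ and $2^{\lceil2L\rceil}\ge n_1R$.

Inequality (5) proves the statement about $\Theta(2^k)$. It also proves $U=\Omega(\mu/L^3)$ when $n\le R$ or $k\le\lceil2L\rceil$. In the remaining case, take $t=\min\{\lfloor k/k_1\rfloor,\lfloor n/R\rfloor\}$ copies of $I(R,k_1,R)$. This uses at most $n$ elements, of which at most $k$ are volatile. Propositions 7 and 8 give

$$U=\Omega(tR^2/L^2)=\Omega\big(\min\{kR^2/L^3,\ nR/L^2\}\big).$$

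For the last statement, put $k_0=\lceil16L\rceil$, $n_0=\min\{n,\lfloor R/k_0\rfloor\}$ and $t=\lfloor n/n_0\rfloor$. For large $R$, Proposition 6 applies to $I(n_0,k_0,R)$. Taking $t$ copies uses at most $n$ elements, and the number of volatile ones is $tk_0\le17L(1+34nL/R)\le k$. Rich gates are hot, so Proposition 8 gives $U=\Omega(tn_0R)=\Omega(nR)$. ∎

COROLLARY 1. *Under the assumptions of Theorem 2, let $\nu=\min\{2^k,nR,R^2\}$. The worst-case amortized cost of a single update for pure algorithms lies between $\Omega(\nu/L^3)$ and $O(\nu\log2k)$. The lower bound holds even if the order of the updates is known in advance.*

*Proof.* Update the volatile nodes of the instance behind (5) in cyclic order. Each round has $O(L)$ updates and renews every volatile variable, so the lower bound follows from (5).

For the upper bound, it remains to achieve $O(R^2\log2k)$. Apply tree contraction [18] to the formula of Section 5.1 with its segments compressed, as in the dynamic expression trees of [4]. This gives a hierarchy of pieces of depth $O(\log2k)$. Each piece holds a table or a map $f\mapsto h\vee(h'\otimes f)$, obtained from its children by $O(1)$ table operations. An update affects one piece on each level. ∎

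## 6. Trading Memory for Operations

We return to two-valued benefits. Suppose that $S$ values are stored, each computed from the static benefits by a circuit of any size. For every state, a separate circuit must obtain OPT from the stored values, the static benefits and constants. Let $T(S)$ be the least possible number of operations for the worst state.

THEOREM 3. *Fix $0<\delta\le1/4$. Let $k\ge(4/\delta)\log R$ and $500k\log R\le n\le R/k$, where $R\ge2$. For $I(n,k,R)$, with constants depending only on $\delta$,*

$$T(S)=\begin{cases}\Theta(nR)&\text{if }S<2^{(1/2-\delta)k},\\ \Theta(R)&\text{if }2^{(1/2+\delta)k}\le S<2^{(1-\delta)k},\\ 0&\text{if }S\ge2^k.\end{cases}$$

*Proof.* DPR gives the first upper bound, and storing every answer gives the third. For the second we meet in the middle, as in [11]. Split the groups into two parts with at most $\lceil k/2\rceil$ volatile nodes each. For each part and each setting of its bits, store the table of best benefits. This takes at most $2^{\lceil k/2\rceil+1}(R+1)\le2^{(1/2+\delta)k}$ values. One entry of the convolution of two stored tables, plus the benefit of the root, then gives the answer in $O(R)$ operations.

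For the lower bounds, suppose that $S<2^a$. By Proposition 3(c), the solutions passing through a stored gate with $|A|>a$ cover at most a fraction $2^{-a}$ of the states. So there is a state $\sigma$ such that no member of $F_\sigma$ passes through such a gate. Fix this state, and let $G$ be the set of operations in its circuit. A trace can enter the preprocessing only at a stored gate, and $|A|$ never grows along a trace. Hence every gate with $|A|>a$ on the trace of a member of $F_\sigma$ belongs to $G$.

With $a=(1/2-\delta)k$, Proposition 5 gives $|G|=\Omega(nR)$.

With $a=(1-\delta)k$, consider the wire by which a trace first reaches a gate $g'$ with $|A(g')|\le a$. This wire leaves a gate of $G$. If it is not steep, then (3) gives $|A(g')|>a/2\ge\delta k$. By parts (a) and (c) of Proposition 4, any one wire plays this role with probability at most $\max\{5/(\delta kq),q^{-3}\}=5/(\delta kq)$. Therefore $|G|\ge\delta kq/10=\Omega(R)$. ∎

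OBSERVATION 2. The lower bounds of all three theorems also hold for TKP, without impostors. Replace each group by a path whose nonempty prefixes have the costs of the options, in increasing order. For $i\ge1$, let $v_i$ be the first node of the second half of path $i$. Let benefits equal costs, with an extra unit at the first node of each path. In the two-valued setting, the benefit of $v_i$ is its cost plus or minus one. The prefixes are linearly independent, and they contain $v_i$ exactly when $\sigma_i=1$. The optimal solutions have the same description as before, so the proofs are unchanged, although the volatile nodes are no longer siblings.

Likewise, the groups may be placed as objects at the leaves of a quadtree, as in the test scenes of [5]. The added inner nodes receive cost 0 and constant positive benefits.

## 7. Conclusions

We have shown that, among pure algorithms and in the ranges stated, no method of reuse improves on the $O(nR)$ algorithm of [5] by more than a constant factor in the worst case. This is so even when all changes recur at logarithmically many siblings. Coherence does pay when the changes are confined to a small subtree, or when there are so few volatile elements that all their subsets can be tabulated. When $n$ is much larger than $R$, convolution pays as well. For $n\ge R^\varepsilon$, Theorem 2 and Corollary 1 show that these savings are the best possible in terms of $n$, $k$ and $R$, up to logarithmic factors. Our constants are not optimized, and the results are consistent with the speed-ups measured in [5].

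The lower bounds do not cover algorithms that subtract benefits or branch on the static ones, such as branch-and-bound. Some restriction of this kind is necessary when $n$ is close to $R$. For integer benefits and $n$ polynomially bounded in $R$, the convolution algorithm of [1] turns the method of Corollary 1 into one with update time $O(R^{2-\eta})$ for a constant $\eta>0$. Whether unrestricted algorithms can beat $nR$ by a polynomial factor for $n=R^\alpha$, for every $0<\alpha<1$, is not settled by our results. Nor is the exact logarithmic factor in Theorem 2.

## References

1. Alman, J. and Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.
2. Alon, N. and Roichman, Y.: Random Cayley graphs and expanders, *Random Structures Algorithms* **5**(2) (1994), 271–284.
3. Cho, G. and Shaw, D. X.: A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS J. Computing* **9**(4) (1997), 431–438.
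4. Cohen, R. F. and Tamassia, R.: Dynamic expression trees, *Algorithmica* **13** (1995), 245–265.
5. Correa, C., Marsic, I. and Sun, X.: Exact and heuristic algorithms for dynamic tree simplification, *J. Math. Modelling and Algorithms* (2005), doi:10.1007/s10852-005-0855-4.
6. Cygan, M., Mucha, M., Węgrzycki, K. and Włodarczyk, M.: On problems equivalent to (min,+)-convolution, arXiv:1702.07669, 2017.
7. Eberle, F., Megow, N., Nölke, L., Simon, B. and Wiese, A.: Fully dynamic algorithms for knapsack problems with polylogarithmic update time, arXiv:2007.08415, 2020.
8. Frandsen, G. S., Hansen, J. P. and Miltersen, P. B.: Lower bounds for dynamic algebraic problems, *Inform. and Comput.* **171**(2) (2001), 333–349.
9. Henzinger, M., Neumann, S., Räcke, H. and Schmid, S.: Dynamic maintenance of monotone dynamic programs and applications, arXiv:2301.01744, 2023.
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
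11. Horowitz, E. and Sahni, S.: Computing partitions with applications to the knapsack problem, *J. ACM* **21**(2) (1974), 277–292.
12. Hu, B., Nogler, J. and Saha, B.: Hardness of dynamic tree edit distance and friends, arXiv:2511.09842, 2025.
13. Jerrum, M. and Snir, M.: Some exact complexity results for straight-line computations over semirings, *J. ACM* **29**(3) (1982), 874–897.
14. Johnson, D. S. and Niemi, K. A.: On knapsacks, partitions, and a new dynamic programming technique for trees, *Math. Oper. Res.* **8**(1) (1983), 1–14.
15. Jukna, S.: *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*, Springer, 2023.
16. Kluk, K. and Nederlof, J.: Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121, 2025.
17. Korhonen, T.: Lower bounds on dynamic programming for maximum weight independent set, arXiv:2102.06901, 2021.
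18. Miller, G. L. and Reif, J. H.: Parallel tree contraction and its application, in *Proc. 26th IEEE Symposium on Foundations of Computer Science*, 1985, pp. 478–489.
19. Reif, J. H. and Tate, S. R.: On dynamic algorithms for algebraic problems, *J. Algorithms* **22**(2) (1997), 347–371.
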